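\documentclass{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algpseudocode}
\usepackage{xspace}
\usepackage{fullpage}

\newcommand{\bptree}{\textsf{BPTree}\xspace}
\newcommand{\hht}{\textsf{HH2}\xspace}
\newcommand{\countsketch}{\textsf{CountSketch}\xspace}
\newcommand{\epoch}{\textsf{Epoch}\xspace}
\newcommand{\fasthh}{\textsf{FastHH}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\tail}{\mathrm{tail}}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Finding $\ell_2$ heavy hitters with constant worst-case update time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\ell_2$ heavy hitters algorithm reads a stream of items from $[n]$ and must find every item whose frequency is at least $\eps\|f\|_2$, where $f$ is the frequency vector. With failure probability $\delta$, the \bptree algorithm of Braverman, Chestnut, Ivkin, Nelson, Wang and Woodruff does this in $O(\eps^{-2}\log\frac1{\eps\delta})$ words of memory and $O(\log\frac1{\eps\delta})$ time per item.

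We show that the same memory suffices for $O(1)$ worst-case time per item, for every $\eps$ and every $\delta\ge1/\poly(n)$. Our algorithm lists $O(\eps^{-2})$ items, including all heavy hitters, and estimates every frequency to within $\eps\|f_{\tail(1/\eps^2)}\|_2$. To exclude the items below $\frac\eps2\|f\|_2$ one also needs an estimate of the norm, which we maintain in $O(1+\eps\log\frac1\delta)$ time per item. So when also $\delta\ge2^{-1/\eps}$, and in particular for constant $\delta$, the entire guarantee of \bptree is available with optimal update time. The method is to send each item to at most one of many hash tables, and to restart the tables that receive few items on a finer schedule than the others.
\end{abstract}

\section{Introduction}

A streaming algorithm sees a sequence $p_1,\ldots,p_m\in[n]$ once, in order, and keeps a summary much smaller than the sequence. Its two main costs are the size of the summary and the time needed to update it. The update procedure runs $m$ times, so its cost limits the rate at which data can be accepted.

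One of the oldest uses of such a summary is to find the frequent items. Let $f_i$ be the number of occurrences of $i$. The $\ell_1$ guarantee asks for the items with $f_i\ge\eps m$. The $\ell_2$ guarantee asks for those with $f_i\ge\eps\|f\|_2$, which we call \emph{$\eps$-heavy hitters}. The second demand is far stronger, since a heavy hitter may occur only about $\eps\sqrt m$ times.

For the $\ell_1$ guarantee, a constant number of dictionary operations per item has long been known to suffice. The small-space algorithms for the $\ell_2$ guarantee are slower. A hash table isolates a given heavy hitter only with constant probability, so they keep logarithmically many tables and give every item to all of them. We show that in insertion-only streams this work can be avoided without using more memory.

\subsection{Previous work}

The algorithm of Misra and Gries~\cite{MG} gives the $\ell_1$ guarantee with $O(1/\eps)$ counters. Demaine, L\'opez-Ortiz and Munro~\cite{DLM} implemented it with constant work per item apart from dictionary lookups, and Berinde et al.~\cite{BCIS} bounded its error in terms of the tail of $f$.

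For the $\ell_2$ guarantee, \countsketch~\cite{CCF} uses $O(\eps^{-2}\log n)$ words and $O(\log n)$ update time, and it allows deletions. For insertion-only streams the memory was reduced in~\cite{BCIW}, and then again by \bptree~\cite[Theorem~11]{BPTree}. With probability $1-\delta$, \bptree returns a set of $\frac\eps2$-heavy hitters that contains all $\eps$-heavy hitters. It estimates their frequencies to within $\eps\|f_{\tail(1/\eps^2)}\|_2$, where $f_{\tail(k)}$ is $f$ with its $k$ largest entries set to zero. Its memory in words and its retrieval time are $O(\eps^{-2}\log\frac1{\eps\delta})$, and its update time is $O(\log\frac1{\eps\delta})$. Later work on memory includes lower bounds in terms of $\delta$~\cite{KPW} and algorithms for streams in random or partly random order~\cite{BGW,VY}.

Update time has been studied mostly for linear sketches. The norm $\|f\|_2$ can be estimated~\cite{TZ} and tracked~\cite{CLN} in $O(\log\frac1\delta)$ time per item. For constant $\eps$ and $\delta=1/\poly(n)$, Alman and Yu~\cite{AY} reduced the update time of \countsketch to $O(\log^{0.582}n)$ using fast matrix multiplication. In that regime, Larsen, Nelson and Nguyen~\cite{LNN} ruled out constant update time for non-adaptive algorithms that allow deletions and use polylogarithmic space. The idea of updating only a random subset of the rows, which we also use, appears in NitroSketch~\cite{Nitro}. There the rows are widened by the inverse of the sampling rate, and the guarantee applies once $\|f\|_2$ is large enough.

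\subsection{Our contributions}

We give an algorithm \fasthh with the same memory and retrieval time as \bptree. For every $\eps$ and every $\delta\ge1/\poly(n)$, its update time is $O(1)$ in the worst case. With probability $1-\delta$ it returns a vector $\hat f$ with $O(\eps^{-2})$ nonzero entries such that
\begin{equation}\label{eq:goal}
0\le f_i-\hat f_i\le\eps\|f_{\tail(1/\eps^2)}\|_2\qquad\text{for all }i\in[n],
\end{equation}
and the support of $\hat f$ contains every $\eps$-heavy hitter. No assumption is made on the order or the length of the stream. To our knowledge, constant update time within this memory was not known even for constant $\delta$.

\bptree also promises that each returned item is an $\frac\eps2$-heavy hitter. We obtain this at an extra cost of either $O(\eps\log\frac1\delta)$ update time or $O(\log^3\frac1\delta)$ words. The extra time is constant when $\delta\ge2^{-1/\eps}$. For constant $\delta$, therefore, the update time drops from $O(\log\frac1\eps)$ to $O(1)$ and all other guarantees are kept. For constant $\eps$ and $\delta\to0$, our speed-up within the memory of \bptree applies to~\eqref{eq:goal} but not to this last promise.

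The formal statement is Theorem~\ref{thm:main}, and Corollary~\ref{cor:track} extends it to all times in the stream. Two results of~\cite{BPTree} are used as black boxes and are stated in Section~\ref{sec:prelim}. Section~\ref{sec:algo} contains the algorithm and its analysis. Two supporting routines are in the appendices.

\subsection{Overview of approach}

Let $k\approx\eps^{-2}$ and $L\approx\log(k/\delta)$, and let $W\approx kL$ be the memory budget. Suppose that the tail has squared norm about $kT^2$. We want to notice each item $H$ within its first $O(T)$ occurrences. After that we can count it exactly, as in sample-and-hold~\cite{EV}.

A row that receives each update with probability $q$ sees a signal $qf_H$ against noise of squared norm about $q^2F_2+qF_1$, where $F_1$ is the length of the tail and $F_2$ is its squared norm. When most items occur once, the second term dominates. This is why sampling normally costs memory. Restarting a row frequently makes $F_1$ small, but it also splits up the occurrences of $H$.

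We resolve the conflict by using all time scales together. Cut the stream into about $L$ \emph{epochs}, and put $\theta=T/L$. If $H$ occurs about $\theta$ times per epoch, then one row with $W$ buckets, restarted in each epoch, gives $L$ independent chances to notice it. If $H$ is concentrated in a short stretch, we need many rows at once. But $H$ is then much heavier within that stretch, so these rows can be narrow and heavily sampled.

Accordingly, each epoch is divided as a $16$-ary tree. A piece at depth $s$ has $2^s$ rows. Each of them has about $W/4^s$ buckets and receives about a $4^{-s}$ fraction of the updates. Memory and work both decrease geometrically with $s$. A piece at depth $s$ offers $2^s$ chances to notice an item that occurs $\Omega(2^s\theta)$ times in it. The key observation is that \emph{any} placement of $r\theta$ occurrences yields $\Omega(r)$ chances in total.

It remains to decide when an epoch ends and how large $\theta$ is. An accurate norm tracker would be too slow. Instead, a row that is too noisy to notice $H$ is likely to detect this, and it then votes to end the epoch. The value of $\theta$ is raised after every $L$ epochs. On a very long stream some epoch will eventually fail to end, so a crude tracker, which may be off by a factor $\poly(W)$, serves as a backstop. It keeps a $\log\log m$ term out of $L$.

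\section{Preliminaries}\label{sec:prelim}

The stream is fixed in advance, and $f^{(t)}$ is the frequency vector after $t$ updates. Write $\tau_k(t)=\|f^{(t)}_{\tail(k)}\|_2$ and $\tau_k=\tau_k(m)$. The function $\tau_k(t)$ is nondecreasing and grows by at most $1$ per update. For a set $\calH$ of items and a substream $\sigma$, let $\Phi_\calH(\sigma)$ be the sum of the squared frequencies in $\sigma$ of the items outside $\calH$. For disjoint substreams, the sum of these values is at most the value for their union.

We use the word RAM with multiplication. The word size $w$ is at least $\log_2(nm)$ and at least a large constant. A random word costs unit time. Memory is measured in words and includes all stored random seeds. One-time initialization is not counted as an update. Pairwise and $4$-wise independent hash functions whose range is a power of two take $O(1)$ words and $O(1)$ time~\cite{Dietz}.

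We need the following two results of Braverman et al.

\begin{theorem}[{\cite[Theorem~1]{BPTree}}]\label{thm:sup}
For any insertion-only stream and $4$-wise independent uniform signs $Z\in\{-1,1\}^n$, we have $\E\max_t|\langle f^{(t)},Z\rangle|\le23\|f\|_2$.
\end{theorem}

\begin{theorem}[{\cite[Lemma~10]{BPTree}}]\label{thm:hh2}
There are a constant $K\ge1$ and a one-pass algorithm \hht, with $O(1)$ words of memory and $O(1)$ update time, such that the following holds. If $f_H^2\ge K^2\sum_{i\ne H}f_i^2$, then \hht returns $H$ with probability at least $0.6$.
\end{theorem}

Starting \hht and reading its current answer also take constant time.

We will \emph{route} updates: independently of the others, each update is sent to at most one of several rows. The indicator variables of such a routing are negatively associated, and they remain so when independent routings are combined. This gives the following standard fact.

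\begin{lemma}[\cite{DR}]\label{lem:route}
Let $g_1,\ldots,g_R$ be nonnegative functions of the sets of updates routed to $R$ distinct rows. If all are nondecreasing, or all are nonincreasing, then $\E\prod_jg_j\le\prod_j\E g_j$. In particular, if the $g_j$ indicate events of probability at most $p$, then $u$ or more of the events occur with probability at most $2^Rp^u$.
\end{lemma}

Throughout, $c=10^{-4}$ and $\beta=1/(2000K)$. Other symbols $c_j$, $C_j$ and $\eta$ denote positive absolute constants.

\section{Algorithm and analysis}\label{sec:algo}

We describe the algorithm first and then analyze it from the inside out. Section~\ref{sec:row} treats one row, Section~\ref{sec:epoch} one epoch, and Section~\ref{sec:tracker} the tracker. Section~\ref{sec:accuracy} bounds the error and Section~\ref{sec:time} the running time. The main theorem is assembled in Section~\ref{sec:main}.

\subsection{Description of the algorithm}

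The parameters are an integer $k\ge1$ and a power of two $L\ge8$. Let $\kappa$ be the least power of two that is at least $2k/c$, and let $W=2^{15}\kappa L=\Theta(kL)$.

\paragraph{Tables and rows.}
A \emph{table} with $b$ buckets is one repetition of \countsketch. It has a pairwise independent map $h:[n]\to[b]$ and, independently, $4$-wise independent signs $Z$. When it receives $i$, it adds $Z_i$ to the counter of bucket $h(i)$.

A \emph{row} with integer threshold $\gamma$ is a table with two additions.
\begin{itemize}
\item A bucket is \emph{loud} from the first time its counter reaches $\beta\gamma/20$ in absolute value. The row \emph{votes}, once, when the number of loud buckets reaches $cb$.
\item Each bucket runs its own copy of \hht on the items it receives. The first time the counter reaches $\gamma/2$ in absolute value, the current answer of \hht becomes the bucket's permanent \emph{nominee}. When the nominee has arrived in that bucket $\gamma$ more times, the row \emph{reports} it.
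\end{itemize}

\paragraph{Epochs.}
The subroutine $\epoch(\theta)$ takes a power of four $\theta=4^a$ and uses fresh randomness. It cuts its input into \emph{rounds}. A round ends with the update that brings its number of distinct items to $W$. Frequencies within the current round are kept exactly.

Let $S=\min\{a,\log_2L\}$. For $0\le s\le S$, the rounds are grouped into consecutive \emph{pieces of level $s$}, with $\theta^2/16^s$ rounds each. Thus a piece of level $s<S$ consists of $16$ pieces of level $s+1$. Each piece of level $s<S$ has $2^s$ independent rows of its own, which are discarded when it ends. The number of buckets, the threshold and the sampling rate of these rows are
\[
b_s=\max\{W/4^s,\ W/L\},\qquad \gamma_s=\theta/2^s,\qquad q_s=4^{-s}/2 .
\]
Note that $\gamma_s\ge4$. Each update is routed to at most one current row, and it goes to a given row of level $s$ with probability $q_s$. This is possible because $\sum_s2^sq_s\le1$.

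The epoch keeps a \emph{watch list}, which is initially empty. The arriving item joins the list if a row reports it, or if its frequency in the current round reaches $\theta$. The list counts the occurrences of each member, starting with the one at which it joined. The epoch ends after an update if one of the following holds.
\begin{itemize}
\item[(E1)] It has completed $\theta^2$ rounds.
\item[(E2)] The watch list has $W$ members.
\item[(E3)] For some $s<S$, at least $c2^s/4$ rows of one piece of level $s$ have voted.
\end{itemize}

\paragraph{The tracker.}
The tracker has $L$ independent tables with $\kappa$ buckets each, which are never restarted. Each update is routed to one of them uniformly at random. After every $W$th update we compute the \emph{value} of each table, which is the $\lceil c\kappa\rceil$th largest absolute value of a counter. We then take the $\lceil cL/4\rceil$th largest of these values. Let $\Gamma(t)$ be the largest result obtained up to time $t$, or $0$ if there is none yet.

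\paragraph{The summary.}
The output comes from a Misra--Gries summary with at most $W$ counters. When an item is \emph{forwarded} to it, the item's counter is incremented, or is created with value $1$ if there is room. Otherwise the summary makes a \emph{decrement step}: all $W$ counters decrease by one, and those that reach zero are removed. Let $\tilde f_i$ be the counter of $i$, or $0$ if it has none. If $i$ has been forwarded $y_i$ times and there have been $D$ decrement steps, then at any time
\begin{equation}\label{eq:mg}
y_i-D\le\tilde f_i\le y_i\le f_i .
\end{equation}

Algorithm~\ref{alg:main} combines these parts. The period during which $\theta$ has a given value is called \emph{phase $\theta$}. A phase contains at most $L$ epochs.

\begin{algorithm}[t]
\begin{algorithmic}
\State $\theta\gets1$; start the tracker, an empty summary, and $\epoch(1)$
\For{$t=1,2,\ldots,m$}
 \State Give $p_t$ to the tracker and to the current epoch
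 \If{$p_t$ has a counter in the summary, or is on the watch list with count at least $\theta$}
  \State Forward $p_t$ to the summary
 \EndIf
 \If{(P1) the $L$th epoch of this phase has just ended, or\\
 \hspace{2.6em}(P2) the summary has made $L\theta$ decrement steps in this phase, or\\
 \hspace{2.6em}(P3) $\Gamma(t)\ge W\theta$}
  \State $\theta\gets4\theta$; discard the current epoch and start $\epoch(\theta)$
 \ElsIf{the current epoch has ended}
  \State Discard it and start a new $\epoch(\theta)$
 \EndIf
\EndFor
\end{algorithmic}
\caption{\fasthh}\label{alg:main}
\end{algorithm}

Between two evaluations each counter of the tracker moves by at most $W$, so $\Gamma$ grows by at most $W$. Hence rule (P3) ensures that
\begin{equation}\label{eq:inv}
\Gamma(t)<W\theta\quad\text{after update $t$ has been processed.}
\end{equation}
The tracker does not depend on the rest of the algorithm. An epoch depends only on its own coins and its input, except that (P2) or (P3) may cut it short. So the bounds proved below for one epoch remain valid conditionally on the past and on all the coins of the tracker.

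\subsection{Analysis of a single row}\label{sec:row}

The first lemma says when a constant fraction of the counters in a table become large.

\begin{lemma}\label{lem:table}
Give a table with $b$ buckets a fixed stream $\sigma$ with frequency vector $x$, and let $g>0$.
\begin{itemize}
\item[(a)] Let $|\calH|\le cb/2$. The probability that $cb$ or more counters reach absolute value $g$, not necessarily at the same time, is at most $\frac{46}{cg}\sqrt{\Phi_\calH(\sigma)/b}$.
\item[(b)] If $\sum_i\min\{x_i,g\}^2\ge bg^2/100$, then with probability at least $c$, at least $cb$ counters have absolute value $g/20$ or more at the end of $\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix $h$. By Theorem~\ref{thm:sup}, a bucket that contains no item of $\calH$ and whose frequencies have norm $\nu$ reaches $g$ with probability at most $23\nu/g$. By Cauchy--Schwarz these norms sum to at most $\sqrt{b\,\Phi_\calH(\sigma)}$. The event requires $cb/2$ such buckets to reach $g$, so Markov's inequality gives the bound.

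(b) Fix a bucket and let $Y$ be the sum of $\min\{x_i,g\}^2/g^2$ over its items. Then $\mu=\E Y\ge1/100$, and pairwise independence gives $\E Y^2\le\mu+\mu^2\le101\mu^2$. By the Paley--Zygmund inequality, $Y\ge1/200$ with probability at least $1/404$. In that case the squared norm $\nu^2$ of the bucket is at least $g^2/200$. Given $h$, its counter $V$ satisfies $\E V^2=\nu^2$ and $\E V^4\le3\nu^4$. So $V^2\ge\nu^2/2\ge g^2/400$ with probability at least $1/12$. The expected fraction of counters with $|V|\ge g/20$ is therefore at least $1/4848>2c$. A variable in $[0,1]$ with mean at least $2c$ is at least $c$ with probability at least $c$.
\end{proof}

The next lemma makes no assumption about the other items in the input.

\begin{lemma}\label{lem:row}
If $H$ occurs at least $2\gamma$ times in a fixed input to a row with threshold $\gamma$, then with probability at least $c$ the row reports $H$ or votes.
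\end{lemma}
\begin{proof}
Let $x$ be the frequency vector of the prefix that ends at the $\gamma$th occurrence of $H$, and put $g=\beta\gamma$. If $\sum_i\min\{x_i,g\}^2\ge bg^2/100$, the row votes with probability at least $c$ by Lemma~\ref{lem:table}(b).

Suppose otherwise. By Markov's inequality, with probability at least $0.99$ the sum of $\min\{x_i,g\}^2$ over the items $i\ne H$ in the bucket of $H$ is less than $g^2$. Then none of its terms is truncated, so these items have norm less than $\beta\gamma$. By Theorem~\ref{thm:sup}, with probability at least $1-92\beta>0.95$ their contribution to the counter stays below $\gamma/4$ in absolute value throughout the prefix.

Assume both events. The counter then reaches $\gamma/2$ in absolute value within the prefix, and when it first does so, $H$ has occurred more than $\gamma/4$ times. Since $\gamma/4\ge K\beta\gamma$, the hypothesis of Theorem~\ref{thm:hh2} holds in the bucket at that moment. The moment is determined by $h$ and $Z$, which are independent of the coins of \hht. So $H$ is nominated with probability at least $0.6$, and its next $\gamma$ occurrences cause a report. Finally, $0.99\cdot0.95\cdot0.6>c$.
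\end{proof}

\subsection{Identifying frequent items within an epoch}\label{sec:epoch}

Fix an input to $\epoch(\theta)$. The rounds and pieces are determined by this input. The \emph{delay} $X$ of an item $H$ is the number of its occurrences in the epoch before the one at which it joins the watch list. If $H$ never joins, then $X$ counts all its occurrences in the epoch. We first show that the delay has an exponential tail.

\begin{lemma}\label{lem:delay}
For every input, every item $H$ and every integer $0\le r\le L$, we have $\Pr(X>r\theta)\le3e^{-c_1r}$, where $c_1=c/8192$.
\end{lemma}
\begin{proof}
The bound is trivial for $r\le16$, so let $r>16$. We may assume that $H$ occurs more than $r\theta$ times in the input. Let $\sigma$ be the prefix that ends at its $(r\theta)$th occurrence. If $X>r\theta$, then the epoch does not end within $\sigma$, and $H$ does not join the list within $\sigma$. So we may also assume that $\sigma$ lies in the first $\theta^2$ rounds and that each of its rounds has fewer than $\theta$ occurrences of $H$. For the analysis, let the rows run through all of $\sigma$, ignoring (E2) and (E3).

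Call a piece of level $s$ \emph{big} if its part in $\sigma$ contains at least $16\cdot2^s\theta$ occurrences of $H$. No piece of level $S$ is big. Indeed, if $S=a$ then such a piece is a single round, and if $S=\log_2L$ then $16\cdot2^S\theta>r\theta$.

For each occurrence of $H$ in $\sigma$, take the largest piece that contains it and is not big. This is either the piece of level $0$ or one of the $16$ children of a big piece. Let $R$ be the total number of rows belonging to big pieces. Then
\[
r\theta\ \le\ 16\theta+\sum_{\text{big pieces}}16\cdot16\cdot2^{s+1}\theta\ =\ 16\theta+512\,\theta R ,
\]
where $s$ is the level of the piece. Hence $R\ge(r-16)/512$.

A row of a big piece of level $s$ receives a binomial number of occurrences of $H$ from $\sigma$, with mean at least $16\cdot2^s\theta q_s=8\gamma_s\ge32$. Call the row \emph{supplied} if it receives at least $2\gamma_s$. By a Chernoff bound, it is unsupplied with probability at most $e^{-9}$. By Lemma~\ref{lem:route}, at least $R/2$ of the rows are supplied, except with probability $2^Re^{-9R/2}\le e^{-R}$.

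Condition on such a routing. The rows are now independent, and by Lemma~\ref{lem:row} each supplied row reports $H$ or votes with probability at least $c$. So at least $cR/4$ of them do so, except with probability $e^{-cR/16}$.

On the other hand, if $X>r\theta$ then no row reports $H$. Also, by (E3), each big piece of level $s$ has fewer than $c2^s/4$ votes, which makes fewer than $cR/4$ in total. Therefore $\Pr(X>r\theta)\le2e^{-cR/16}\le3e^{-c_1r}$.
\end{proof}

Next we show that an epoch is unlikely to end before the tail has grown.

\begin{lemma}\label{lem:early}
There is a constant $0<\eta<1/2$ with the following property. Fix an input and a set $\calH$ with $|\calH|\le\kappa$. Let $\sigma$ be the longest prefix with $\Phi_\calH(\sigma)\le\eta W\theta^2$. Then the probability that one of (E1)--(E3) occurs within $\sigma$ is at most $1/10$.
\end{lemma}
\begin{proof}
Again let the epoch run through all of $\sigma$, and let $x$ be the frequency vector of $\sigma$.

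\emph{Rule (E1).} A complete round has at least $W-\kappa\ge W/2$ updates outside $\calH$. So $\theta^2$ complete rounds would give $\Phi_\calH(\sigma)\ge W\theta^2/2$, which is impossible.

\emph{Rule (E2).} At most $\Phi_\calH(\sigma)/\theta^2$ items outside $\calH$ reach frequency $\theta$ in a round. Number the rows of each piece of level $s$ from $1$ to $2^s$. Let $B$ be the number of occurrences of $i$ that are routed to a row of level $s$ with a given number, over all pieces. A report of $i$ by such a row requires $B\ge\gamma_s$, and
\[
\Pr(B\ge\gamma_s)\le\frac{\E B(B-1)}{\gamma_s(\gamma_s-1)}\le\frac{2q_s^2x_i^2}{\gamma_s^2}=\frac{x_i^2}{2\cdot4^s\theta^2}.
\]
Summing over the $2^s$ numbers and over $s$ shows that $i$ is reported with probability at most $x_i^2/\theta^2$. Thus the expected number of listed items outside $\calH$ is at most $2\eta W$. Rule (E2) requires at least $W/2$ of them, so it has probability at most $4\eta$.

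\emph{Rule (E3).} A piece of level $s$ has at most $W\theta^2/16^s$ distinct items. By Cauchy--Schwarz, its part in $\sigma$ has at most $\sqrt\eta\,W\theta^2/4^s$ updates outside $\calH$. Hence the input $\sigma'$ of one of its rows satisfies
\[
\E\,\Phi_\calH(\sigma')\le q_s^2\,\eta W\theta^2+q_s\frac{\sqrt\eta\,W\theta^2}{4^s}\le\frac{\sqrt\eta\,W\theta^2}{16^s}\le\sqrt\eta\,b_s\gamma_s^2 .
\]
We have $|\calH|\le cb_s/2$ because $b_s\ge2^{15}\kappa$. By Lemma~\ref{lem:table}(a), the conditional probability of a vote given $\sigma'$ is at most
\[
\frac{920}{c\beta}\sqrt{\Phi_\calH(\sigma')/(b_s\gamma_s^2)} .
\]
This bound is nondecreasing in $\sigma'$, and its expectation is at most $p=920\,\eta^{1/4}/(c\beta)$. The rows are independent given the routing. So by Lemma~\ref{lem:route}, any $u$ specified rows all vote with probability at most $p^u$. There are at most $16^s$ pieces of level $s$, so (E3) has probability at most
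\[
\sum_{s\ge0}16^s\,2^{2^s}p^{\lceil c2^s/4\rceil}.
\]
This series converges for small $p$ and tends to $0$ with $p$. A sufficiently small constant $\eta$ therefore proves the lemma.
\end{proof}

\subsection{Tail tracking}\label{sec:tracker}

Like the tail estimator of Nakos and Song~\cite{NS}, the tracker is bounded above by one tail and below by a shorter one. The gap between the two bounds is polynomial in $W$, which will be enough.

\begin{lemma}\label{lem:tracker}
There is a constant $C_1$ such that $\Pr(\Gamma(m)>C_1\tau_k)\le e^{-L}$. For each fixed $t$, we have $\tau_\kappa(t)\le21W(\Gamma(t)+1)$ except with probability $2e^{-cL/16}$.
\end{lemma}
\begin{proof}
Let $\calH$ consist of the $k\le c\kappa/2$ most frequent items. If $\tau_k=0$, then fewer than $c\kappa$ counters in each table are ever nonzero, so $\Gamma(m)=0$. Otherwise fix the routing. By Lemma~\ref{lem:table}(a), each table independently attains a value of at least $C_1\tau_k$ with probability at most $p=46/(cC_1)$. At least $cL/4$ tables do so with probability at most $2^Lp^{cL/4}$. This is at most $e^{-L}$ for large $C_1$.

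For the second claim, let $t'$ be the largest multiple of $W$ that is at most $t$. Put $g=\tau_\kappa(t')/(L\sqrt\kappa)$ and $z_i=f_i^{(t')}/L$. We have $\tau_\kappa(t)\le Wg+W$, so we may assume $g\ge1$, and it suffices to show that $\Gamma(t')\ge g/20$. Observe that
\[
\sum_i\min\{z_i,g\}^2\ge\kappa g^2 .
\]
This is clear if $\kappa$ of the $z_i$ are at least $g$. If not, no term of the tail is truncated, and the tail alone contributes $\kappa g^2$.

The frequencies $x_i$ received by one table up to time $t'$ are independent binomial variables with means $z_i$. If $z_i\ge1$, then $x_i\ge\lfloor z_i\rfloor\ge z_i/2$ with probability at least $1/2$. If $z_i<1$, then $x_i\ge1$ with probability at least $z_i/2$. In both cases $\E\min\{x_i,g\}^2\ge\min\{z_i,g\}^2/8$.

Thus $\sum_i\min\{x_i,g\}^2$ is a sum of independent terms in $[0,g^2]$ with mean at least $\kappa g^2/8$. By Chebyshev's inequality it is below $\kappa g^2/16$ with probability at most $32/\kappa<1/100$. By Lemma~\ref{lem:route}, at least $L/2$ tables satisfy the hypothesis of Lemma~\ref{lem:table}(b), except with probability $2^L100^{-L/2}\le e^{-L}$. Given such a routing, each of these tables independently has value at least $g/20$ with probability at least $c$. At least $cL/4$ of them do, except with probability $e^{-cL/16}$.
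\end{proof}

\subsection{Accuracy of the estimates}\label{sec:accuracy}

We first check that $\theta$ does not grow too early.

\begin{lemma}\label{lem:phase}
Condition on the coins of the tracker. Fix a time $t$ and a power of four $\theta$ with $\tau_\kappa(t)^2\le\eta WL\theta^2/4$. The probability that phase $\theta$ is ended by (P1) or (P2) by time $t$ is at most $e^{-L}$.
\end{lemma}
\begin{proof}
Let $\calH$ consist of the $\kappa$ most frequent items at time $t$.

Suppose that (P1) occurs by time $t$. The $L$ epochs of the phase are disjoint, so at most $L/4$ of them have $\Phi_\calH>\eta W\theta^2$. Each of the others ends early in the sense of Lemma~\ref{lem:early}. Given the past, an epoch ends early with probability at most $1/10$. So (P1) has probability at most $2^L10^{-3L/4}\le e^{-L}$.

Rule (P2) cannot occur by time $t$. Its $L\theta$ decrement steps would remove at least $WL\theta/2$ units from counters of items outside $\calH$. An item $i$ can lose at most $f_i^{(t)}$ units. The items outside $\calH$ with $f_i^{(t)}\ge\theta$ therefore lose at most $\tau_\kappa(t)^2/\theta\le WL\theta/4$ in total. An item with $f_i^{(t)}<\theta$ cannot enter the summary during the phase. So at most $W$ such items are involved, and they lose less than $W\theta$ in total. Since $L\ge8$, the two amounts add up to less than $WL\theta/2$.
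\end{proof}

The following lemma is the main proof of correctness.

\begin{lemma}\label{lem:accuracy}
There are constants $C_0$ and $C_L$ such that, if $0<\delta\le1/2$ and $L\ge C_L\log(k/\delta)$, then with probability at least $1-\delta$,
\[
0\le f_i-\tilde f_i\le C_0\,\tau_k/\sqrt k\qquad\text{for all }i\in[n].
\]
The lower bound always holds.
\end{lemma}
\begin{proof}
The lower bound is part of~\eqref{eq:mg}. Let $C_2=\max\{2/\sqrt\eta,\,C_1+1\}$, and let $\theta^*\ge1$ be the least power of four with $\theta^*\ge C_2\tau_k/\sqrt{WL}$. Then $W\theta^*>C_1\tau_k$ and $\tau_\kappa^2\le\eta WL\theta^{*2}/4$. By Lemmas~\ref{lem:tracker} and~\ref{lem:phase}, the event $\mathcal A$ that $\theta$ never exceeds $\theta^*$ has probability at least $1-2e^{-L}$.

Suppose first that $\theta^*=1$. On $\mathcal A$ every update is forwarded. Each decrement step removes at least $W/2$ units from items other than the $k$ most frequent, and these items occur at most $\tau_k^2$ times in total. Since $\tau_k\le\sqrt{WL}$, we get $D\le2\tau_k^2/W\le2\tau_k\sqrt{L/W}\le\tau_k/\sqrt k$. The claim follows from~\eqref{eq:mg}.

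Now suppose that $\theta^*>1$, so that $L\theta^*\le4C_2\tau_k\sqrt{L/W}=O(\tau_k/\sqrt k)$. On $\mathcal A$, rule (P2) gives $D\le\frac43L\theta^*$. Put $M=C_3L\theta^*$, for a large integer constant $C_3$. We will bound every error by $M$. This is trivial for items of frequency at most $M$. The number of other items is at most $k+\tau_k^2/M^2\le k+W/L=O(k)$. Fix one of them, $H$.

It suffices to show that at least $M/2$ of the first $M$ occurrences of $H$ are forwarded. Indeed, $M/2>D$, so by~\eqref{eq:mg} the counter of $H$ then stays positive for the rest of the stream. All later occurrences are forwarded, and the error is at most $M/2+D\le M$.

Let $\theta_e$ be the parameter of epoch $e$, and let $X_e$ be the delay of $H$ in it. At most $X_e+\theta_e$ occurrences of $H$ in this epoch are not forwarded. Call the epoch \emph{bad} if $X_e>L\theta_e$. We treat the two kinds of epoch separately.

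\emph{Epochs that are not bad.} Put $Y_e=\min\{X_e,L\theta_e\}+\theta_e$. By Lemma~\ref{lem:delay} there is a constant $c_2$ such that $\E[e^{c_2Y_e/\theta_e}\mid\text{past}]\le2$. If $\theta_e\le\theta^*$, Jensen's inequality gives
\[
\E[e^{c_2Y_e/\theta^*}\mid\text{past}]\le2^{\theta_e/\theta^*}.
\]
Each phase has at most $L$ epochs. So the sum $Y$ of the $Y_e$ over all phases up to $\theta^*$ satisfies $\E e^{c_2Y/\theta^*}\le2^{4L/3}$. For large $C_3$ it follows that $Y\le M/4$, except with probability $e^{-L}$.

\emph{Bad epochs.} We cannot take a union bound over all phases, because their number depends on $m$. Instead, fix a position $t$, and let us bound the probability that update $t$ lies in a bad epoch.

Condition on the coins of the tracker. Let $\theta^-\ge1$ be the least power of four with $W\theta^->\Gamma(t-1)$. By~\eqref{eq:inv}, update $t$ is processed with $\theta\ge\theta^-$. Assume that the second bound of Lemma~\ref{lem:tracker} holds at time $t-1$. Then $\tau_\kappa(t-1)\le21W^2\theta^-$. Let $\theta^+$ be the least power of four that is at least $21C_2W^2\theta^-$. Rule (P3) cannot end phase $\theta^+$ by time $t-1$. By Lemma~\ref{lem:phase}, the other rules do so with probability at most $e^{-L}$.

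Apart from these exceptions, update $t$ lies in one of the $O(L\log W)$ epochs of the phases $\theta^-,\ldots,\theta^+$. Each of these is bad with probability at most $3e^{-c_1L}$, by Lemma~\ref{lem:delay}. Since $\log W=O(L)$, update $t$ lies in a bad epoch with probability $O(L^2e^{-c_1L})$. By Markov's inequality, at most $M/4$ of the first $M$ occurrences of $H$ lie in bad epochs, except with probability $O(L^2e^{-c_1L})$.

Together, the two bounds show that at most $M/2$ of the first $M$ occurrences are not forwarded. A union bound over the choices of $H$ gives total failure probability $O(kL^2e^{-c_1L})$. This is at most $\delta$ when $C_L$ is large.
\end{proof}

\subsection{Worst-case update time}\label{sec:time}

The algorithm uses three dictionaries with at most $W$ keys each, for the current round, the watch list and the summary. We first count dictionary operations at unit cost.

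\begin{lemma}\label{lem:ops}
\fasthh uses $O(W)$ words. Any $N$ consecutive updates require $O(N+W)$ word operations and dictionary operations.
\end{lemma}
\begin{proof}
The current rows have $\sum_{s<S}2^sb_s\le3W$ buckets, and the tracker has $\kappa L\le W$. Each bucket takes $O(1)$ words. All the $q_s$ are multiples of $1/L^2$. To route an update, we choose a level $s$ with probability $2^{-s-1}$, using a lookup array of size $L$, and then choose one of its $2^s$ rows uniformly. This takes constant time, as does updating the row and one table of the tracker.

Rows are restarted lazily. Every level, row and bucket stores the number of the epoch and the index of the piece in which it was last used. The current index at any level is obtained from the round number by a shift. When an object with an outdated stamp is accessed, we reinitialize its $O(1)$ words, drawing fresh seeds if needed. This does not change the distribution of the run.

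The summary is kept as a linked list of groups of equal counters, as in~\cite{DLM}. An increment or decrement step takes constant time, plus constant time for each key removed. At the end of a round or epoch, its keys are deleted one at a time. Every deletion is charged to the corresponding insertion, and at most $3W$ keys are present at the start of the $N$ updates. Finally, $\Gamma$ is recomputed by linear-time selection once every $W$ updates, at cost $O(W)$.

To keep $\theta$ within $O(1)$ words, we may stop if it exceeds $4C_22^w$. This does not happen on the event $\mathcal A$ in the proof of Lemma~\ref{lem:accuracy}.
\end{proof}

Ordinary hashing now gives constant expected amortized time for every $\delta$. A worst-case bound needs more care, because the stream may be far longer than any polynomial in $W$. The next lemma is proved in Appendix~\ref{app:dict}.

\begin{lemma}\label{lem:dict}
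There is a dictionary for at most $W$ keys from $[n]$ that uses $O(W)$ words and always answers correctly. For any fixed sequence of $O(m)$ operations, with probability at least $1-2^{-w^2/2}$, every $N$ consecutive operations take $O(N+W)$ time.
\end{lemma}

We remove the amortization with a queue, a standard device (see, e.g.,~\cite{ANS}).

\begin{lemma}\label{lem:queue}
\fasthh can be implemented in $O(W)$ words with $O(1)$ worst-case update time and $O(W)$ worst-case time to retrieve $\tilde f$. The implementation may give up and return the zero vector, which happens with additional probability at most $3\cdot2^{-w^2/2}$.
\end{lemma}
\begin{proof}
The dictionaries always answer correctly, so the operations requested of them are independent of their coins. By Lemmas~\ref{lem:ops} and~\ref{lem:dict}, except with the stated probability, any $N$ consecutive updates take at most $C(N+W)$ steps, for a constant $C$.

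Place each arriving item in a queue of capacity $W$, and then execute $2C$ steps of the algorithm. Suppose that the queue is empty before some arrival and does not become empty again during $N$ arrivals. Then $2CN<C(N+W)$, so $N<W$. Hence the queue never overflows, and $2CW$ steps suffice to empty it at a query. We give up if either of these assertions fails.
\end{proof}

\subsection{The complete heavy hitters algorithm}\label{sec:main}

The last ingredient is an estimate of the norm, which is needed only to remove light items from the output. The proof is in Appendix~\ref{app:norm}.

\begin{lemma}\label{lem:norm}
For any power of two $G$, one can estimate $\|f\|_2$ within a factor $1\pm\frac1{20}$, with probability $1-\delta$, using $O(G^2\log\frac1\delta)$ words. The worst-case update time is $O(1+G^{-1}\log\frac1\delta)$, and the retrieval time is $O(G^2\log\frac G\delta)$.
\end{lemma}

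\begin{theorem}\label{thm:main}
Let $0<\eps<1$ and $0<\delta\le1/2$. There is a one-pass algorithm for insertion-only streams that uses $O(\eps^{-2}\log\frac1{\eps\delta})$ words, has retrieval time of the same order, and has worst-case update time
\[
O\bigl(1+w^{-1}\log(1/\delta)\bigr),
\]
which is $O(1)$ for $\delta\ge1/\poly(n)$. With probability at least $1-\delta$ the following hold.
\begin{itemize}
\item[(a)] It returns a vector $\hat f$ with $O(\eps^{-2})$ nonzero entries that satisfies~\eqref{eq:goal}. The support of $\hat f$ contains every $\eps$-heavy hitter.
\item[(b)] Given $O(\eps\log\frac1\delta)$ additional update time, or alternatively $O(\log^3\frac1\delta)$ additional words and retrieval time, it also returns a set of $\frac\eps2$-heavy hitters that contains every $\eps$-heavy hitter.
\end{itemize}
\end{theorem}
\begin{proof}
Let $k=\min\{n,\lceil(50(C_0+2)/\eps)^2\rceil\}$ and $\delta_0=\max\{\delta/2,\,2^{-w}\}$. By Lemmas~\ref{lem:accuracy} and~\ref{lem:queue}, one copy of \fasthh with $L=\Theta(\log(k/\delta_0))$ has error at most $C_0\tau_k/\sqrt k$ with probability at least $1-\delta_0$.

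Run $r=\lceil\log(2/\delta)/\log(1/\delta_0)\rceil$ independent copies. At least one succeeds, except with probability $\delta/2$. The update time is $O(r)$. If $r>1$ then $\log_2k\le w=\log_2(1/\delta_0)$, so in all cases the memory is $O(k\log(k/\delta))$.

At a query, keep the $2k$ largest counters of each copy, take the coordinatewise maximum over the copies, and again keep the $2k$ largest entries. Call the result $\hat f$. When $r>1$, the maximum is computed with a search tree in time $O(rk\log n)=O(k\log\frac1\delta)$. No copy ever overestimates. So each discarded entry is at most the $(2k+1)$st largest frequency, which is at most $\tau_k/\sqrt k$. Hence
\[
0\le f_i-\hat f_i\le(C_0+2)\frac{\tau_k}{\sqrt k}\le\frac\eps{50}\|f_{\tail(1/\eps^2)}\|_2\qquad\text{for all }i.
\]
This proves (a).

For (b), compute an estimate $\nu$ of $\|f\|_2$ by Lemma~\ref{lem:norm}, with failure probability $\delta/2$. Use $G=\Theta(1/\eps)$ for the first alternative and $G=\Theta(\log\frac1\delta)$ for the second. Return the items with $\hat f_i\ge0.6\,\eps\nu$. This set contains every item with $f_i\ge0.65\,\eps\|f\|_2$ and no item with $f_i<0.57\,\eps\|f\|_2$.
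\end{proof}

The constants $0.65$ and $0.57$ also cover the variant definition in~\cite{BPTree}, where $i$ is $\eps$-heavy if $f_i^2\ge\eps^2\sum_{j\ne i}f_j^2$.

The same algorithm can answer queries throughout the stream. For constant $\delta$, the tracking scheme outlined in~\cite{BPTree} has update time $O(\log\log n+\log\frac1\eps)$ when $m\le\poly(n)$. The following uses the same memory.

\begin{corollary}\label{cor:track}
For $\delta\ge1/\poly(n)$, part (a) of Theorem~\ref{thm:main} can be made to hold at all times simultaneously, with $O(\eps^{-2}\log\frac{\log m}{\eps\delta})$ words and $O(1)$ worst-case update time.
\end{corollary}
\begin{proof}
In Algorithm~\ref{alg:main}, each difference $f_i^{(t)}-\tilde f_i^{(t)}$ is nondecreasing in $t$. Consider the last time at which $\tau_k(t)=0$ and, for each $0\le j\le\lceil\log_2m\rceil$, the last time at which $\tau_k(t)\le2^j$. Apply Lemma~\ref{lem:accuracy} at these $O(\log m)$ times, with failure probability $\Theta(\delta/\log m)$ each. Monotonicity then bounds the error at every time $t$ by $2C_0\tau_k(t)/\sqrt k$. The event used in Lemma~\ref{lem:queue} already covers the whole stream. Choose $k$ as in the theorem, with a larger constant.
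\end{proof}

\section{Conclusion}

The logarithmic number of repetitions in \bptree need not appear in the update time. In an insertion-only stream, independent chances to notice an item can be spread over time, and many are needed at once only where the item is locally very frequent. This gives constant worst-case update time with no asymptotic increase in memory.

We have not optimized the constants, which are large, and we have run no experiments. One case remains open: whether the promise in Theorem~\ref{thm:main}(b) can be kept in constant time and the same memory when $\log\frac1\delta$ is much larger than $1/\eps$. For $\delta\ge1/\poly(n)$, a constant-time estimator of $\|f\|_2$ with $O(\log\frac1\delta)$ words would settle it.

\begin{thebibliography}{99}

\bibitem{AY} J.~Alman and H.~Yu. Faster update time for turnstile streaming algorithms. In \emph{SODA}, 2020.

\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58(1):137--147, 1999.

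\bibitem{ANS} Y.~Arbitman, M.~Naor, and G.~Segev. De-amortized cuckoo hashing: Provable worst-case performance and experimental results. In \emph{ICALP}, 2009.

\bibitem{BCIS} R.~Berinde, G.~Cormode, P.~Indyk, and M.~J. Strauss. Space-optimal heavy hitters with strong error bounds. In \emph{PODS}, 2009.

\bibitem{BGW} M.~Braverman, S.~Garg, and D.~P. Woodruff. The coin problem with applications to data streams. In \emph{FOCS}, 2020.

\bibitem{BPTree} V.~Braverman, S.~R. Chestnut, N.~Ivkin, J.~Nelson, Z.~Wang, and D.~P. Woodruff. BPTree: an $\ell_2$ heavy hitters algorithm using constant memory. In \emph{PODS}, 2017. Numbering follows arXiv:1603.00759.

\bibitem{BCIW} V.~Braverman, S.~R. Chestnut, N.~Ivkin, and D.~P. Woodruff. Beating CountSketch for heavy hitters in insertion streams. In \emph{STOC}, 2016.

\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. \emph{Theor. Comput. Sci.}, 312(1):3--15, 2004.

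\bibitem{CLN} C.-N. Chou, Z.~Lei, and P.~Nakkiran. Tracking the $\ell_2$ norm with constant update time. arXiv:1807.06479.

\bibitem{DLM} E.~D. Demaine, A.~L\'opez-Ortiz, and J.~I. Munro. Frequency estimation of Internet packet streams with limited space. In \emph{ESA}, 2002.

\bibitem{Dietz} M.~Dietzfelbinger. Universal hashing and $k$-wise independent random variables via integer arithmetic without primes. In \emph{STACS}, 1996.

\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: A study in negative dependence. \emph{Random Struct. Algorithms}, 13(2):99--124, 1998.

\bibitem{EV} C.~Estan and G.~Varghese. New directions in traffic measurement and accounting. \emph{ACM Trans. Comput. Syst.}, 21(3):270--313, 2003.

\bibitem{KPW} A.~Kamath, E.~Price, and D.~P. Woodruff. A simple proof of a new set disjointness with applications to data streams. In \emph{CCC}, 2021.

\bibitem{LNN} K.~G. Larsen, J.~Nelson, and H.~L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. In \emph{STOC}, 2015.

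\bibitem{Nitro} Z.~Liu, R.~Ben-Basat, G.~Einziger, Y.~Kassner, V.~Braverman, R.~Friedman, and V.~Sekar. NitroSketch: Robust and general sketch-based monitoring in software switches. In \emph{SIGCOMM}, 2019.

\bibitem{MPTW} A.~McGregor, A.~Pavan, S.~Tirthapura, and D.~P. Woodruff. Space-efficient estimation of statistics over sub-sampled streams. In \emph{PODS}, 2012.

\bibitem{MG} J.~Misra and D.~Gries. Finding repeated elements. \emph{Sci. Comput. Program.}, 2(2):143--152, 1982.

\bibitem{NS} V.~Nakos and Z.~Song. Stronger $\ell_2/\ell_2$ compressed sensing; without iterating. In \emph{STOC}, 2019.

\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. In \emph{FOCS}, 2014.

\bibitem{TZ} M.~Thorup and Y.~Zhang. Tabulation based 4-universal hashing with applications to second moment estimation. In \emph{SODA}, 2004.

\bibitem{VY} S.~Velusamy and H.~Yu. Optimally detecting uniformly-distributed $\ell_2$ heavy hitters in data streams. arXiv:2509.07286.

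\end{thebibliography}

\appendix

\section{A dictionary for long streams}\label{app:dict}

We use the dynamic fusion tree of P\u{a}tra\c{s}cu and Thorup~\cite{PT}. It stores $N$ words in linear space and supports insertion, deletion and predecessor search deterministically in time $O(1+\log N/\log w)$.

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
If $W\le w^3$, use a fusion tree. Otherwise let $s$ be the least power of two that is at least $W/w^2$. Divide the operations into \emph{periods} of $W$ operations. At the start of a period we build a new structure by inserting the current keys, in an order that does not depend on the coins. So a period involves at most $2W$ operations. It suffices to show that a period takes $O(W)$ time except with probability $2^{-w^2}$, since there are only $O(2^w)$ periods.

The universe is partitioned into intervals, initially one, and a fusion tree stores their endpoints. Each interval has a chained hash table with $s$ chains. When a table reaches $2s$ keys, it is replaced by two tables of $s$ keys each, by splitting at the median in $O(s)$ time. A table receives at least $s$ insertions before it splits. So a period has at most $2w^2$ splits and creates at most $4w^2+1$ tables. Locating a table therefore takes constant time, and the space is $O(w^2s)=O(W)$. The tables, and the operations addressed to each, do not depend on the coins.

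Each table works in \emph{sessions}. A session draws a fresh pairwise independent hash function and redistributes the keys in $O(s)$ time. It ends normally after $s$ operations, or when the table is retired. It is \emph{aborted} after an operation that brings the number of keys it has inspected above $30s$. In either case the session costs $O(s)$ time. An operation inspects at most $3$ keys in expectation. By Markov's inequality, a session is therefore aborted with probability at most $1/10$, given all earlier sessions of its table and all sessions of other tables.

At most $2W/s+4w^2+1\le7w^2$ sessions end normally. List the sessions table by table. If there are more than $14w^2$, then at least $7w^2$ of the first $14w^2$ are aborted. This has probability at most $2^{14w^2}10^{-7w^2}\le2^{-w^2}$. Otherwise the period takes $O(w^2s)=O(W)$ time.
\end{proof}

\section{Estimating the norm from routed updates}\label{app:norm}

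We count equal pairs in a sample, as in~\cite{MPTW}, using the estimator of~\cite{AMS,TZ}. Write $F_2=\|f\|_2^2$ and $q=1/G$.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $C$ be a sufficiently large constant power of two. Store the first $CG^2$ updates. If the stream is no longer than this, compute $F_2$ exactly by sorting. So assume that $F_2\ge m>CG^2$.

Keep $R=\lceil\log_2(4/\delta)\rceil$ independent tables with $b=CG^2$ buckets each, arranged in groups of at most $G$. Independently in each group, route each update to at most one table, with probability $q$ per table. This takes $O(1+R/G)$ time. For one table, let $x$ be the frequency vector it receives, let $m'=\sum_ix_i$, and let $Q$ be the sum of its squared counters. Its estimate of $F_2$ is $m+(Q-m')/q^2$. We return the square root of the median estimate.

Put $P=\sum_ix_i(x_i-1)$, which is twice the number of sampled pairs of equal items. Then $\E P=q^2(F_2-m)$. Two pairs are correlated only if they share a position, so $\operatorname{Var}P\le2q^2F_2+4q^3\sum_if_i^3$. As $\sum_if_i^3\le F_2^{3/2}$, we obtain
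\[
\operatorname{Var}(P/q^2)\le2G^2F_2+4GF_2^{3/2}\le\bigl(2/C+4/\sqrt C\bigr)F_2^2 .
\]
Also $\E\|x\|_2^2\le2qF_2$. Given $x$, the variable $Q$ has mean $\|x\|_2^2=P+m'$ and variance at most $2\|x\|_2^4/b$.

Consider four ways in which a table can fail:
\begin{enumerate}
\item $P/q^2>F_2-m+F_2/40$;
\item $P/q^2<F_2-m-F_2/40$;
\item $\|x\|_2^2>2^{17}qF_2$;
\item $\|x\|_2^2\le2^{17}qF_2$ and $\bigl|Q-\|x\|_2^2\bigr|>q^2F_2/40$.
\end{enumerate}
For large $C$, Chebyshev's and Markov's inequalities bound each probability by $2^{-16}$. For the fourth event this holds conditionally on any routing, because the conditional variance of $Q/q^2$ is then at most $2^{35}F_2^2/C$.

Each of the first three events is monotone in the table's input, so Lemma~\ref{lem:route} applies to it. The events of the fourth kind are independent given the routing. Thus each kind of failure affects $R/8$ or more tables with probability at most $2^R2^{-2R}$. Except with probability $4\cdot2^{-R}\le\delta$, more than half of the tables have no failure. Their estimates are within $F_2/20$ of $F_2$, and so is the median.
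\end{proof}

\end{document}
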